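# Optimal insurance under ambiguity by a single separation argument

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Birghila and Pflug on the threshold structure of optimal insurance under ambiguity. The buyer has a positive budget and minimizes a worst-case risk measure with continuous concave distortion. The models have uniformly bounded risk and form a finitely generated convex set or a contorted Wasserstein ball. We obtain the contract directly, as a supergradient of an explicit concave function of the price of cover. No minimax theorem, multiplier theorem or compactness of the set of contracts is needed. The budget equality in the original statement fails for large budgets and is replaced by complementary slackness. We also show that the stated consequence for the average value-at-risk, optimality of a single layer, is false in general. We prove it for mixtures of finitely many continuous, strictly increasing distributions under a monotone tail-ratio condition, allowing an infinite cap.

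**JEL code.** G22, D81.

**Keywords:** insurance contract design, model ambiguity, distortion risk measure, supergradient.

## 1 Introduction

The theory of optimal insurance goes back to Borch (1960) and Arrow (1963). For distortion risk measures and a known loss distribution, the solution is a threshold rule: a thin layer of the loss is insured when its contribution to the risk exceeds its price, marked up to account for the budget (see Assa (2015), Zhuang et al. (2016) and Lo (2017)).

Robust versions with finitely many models were studied by Asimit et al. (2017). The main structure theorem of Birghila and Pflug (2019), henceforth BP, is their Proposition 3.1. It states that the threshold rule survives ambiguity, provided that the risk is evaluated under a suitable model from the ambiguity set. Their proof combines Prokhorov's theorem, Sion's minimax theorem, strong Lagrange duality and a theorem of Zhuang et al. (2016) that supplies the multiplier. Later work on related problems has a similar architecture. Ghossoub et al. (2025) use the Helly, Arzelà–Ascoli and Sion theorems for robust risk sharing. Jiang et al. (2026) use compactness of the set of contracts, Slater's condition and Fan's minimax theorem for Bregman–Wasserstein balls. Both papers arrive at a maximization, over the ambiguity set, of the integral of a pointwise minimum.

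The objective of this paper is to shorten the argument by starting from that maximization. We perturb the price in it and take a supergradient of the resulting value. One substitution shows that this supergradient is an affordable and optimal contract. Existence, the exchange of infimum and supremum, and the choice of cover where risk and price are tied are all settled by this step. Fatou's lemma then gives the threshold rule.

The principle behind the proof is classical. Demand is the derivative of cost with respect to price (Shephard (1953)), and dual solutions are supergradients of perturbed values (Rockafellar (1974)). The closest precedent known to us is the convex duality treatment of composite hypothesis testing by Cvitanić and Karatzas (2001); see also Rudloff and Karatzas (2010). Our contribution is the choice of perturbation and the resulting proof.

Our statements differ from those printed in BP in three respects, and we show that each change is necessary.

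1. BP assert that the optimal premium equals the budget. This fails for large budgets. We prove complementary slackness, and recover their statement whenever some optimal contract spends the budget (Remark 3.1).
2. BP's proof uses continuity of the objective in the model. We assume explicitly that the buyer's distortion has no jump at zero. Without this the theorem is false (see the appendix).
3. BP's Proposition 3.2 asserts that a single layer is optimal under the average value-at-risk. This is false as stated (Section 5). We prove a version with an additional condition on the tails (Proposition 3.2).

Section 2 fixes the notation. Section 3 contains the proof of the structure theorem and the result on single layers. Section 4 treats Wasserstein balls, and Section 5 presents an optimal contract with two layers.

## 2 Preliminaries and notations

Losses are non-negative, and $X^F$ denotes a loss with distribution function $F$. Integrals without limits are Lebesgue integrals over $[0,\infty)$, and $L^1$, $L^\infty$ refer to this measure. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

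**Distortion risk measures and premiums.**

**Definition 2.1.** A concave distortion is a non-decreasing concave function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Its risk measure and its premium with loading $\theta\ge0$ are
$$\rho^g(X^F)=\int g(1-F),\qquad \pi^{g,\theta}=(1+\theta)\rho^g .$$

Such a function can be discontinuous only at $0$. The average value-at-risk $\mathrm{AV@R}_\alpha$, $\alpha\in(0,1)$, has distortion $\min(t/(1-\alpha),1)$.

**Contracts.** An admissible contract is a non-decreasing, 1-Lipschitz function $I$ with $I(0)=0$. Equivalently, $I(x)=\int_0^x h$, where the marginal indemnification function $h$ belongs to
$$\mathcal H=\{h:[0,\infty)\to[0,1]\ \text{measurable}\}.$$
We identify $I$ with $h$, and we identify functions that agree almost everywhere. The following formula is standard (Assa (2015), Zhuang et al. (2016)):
$$\rho^g\big(I(X^F)\big)=\int h\,g(1-F).\tag{1}$$
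It is a change of variables, which we recall in the appendix.

**Supergradients.** We use one textbook fact from functional analysis.

**Lemma 2.1.** If $\Phi:L^1\to\mathbb R$ is concave and continuous, there is $h\in L^\infty$ with $\Phi(u)\le\Phi(0)+\int hu$ for all $u\in L^1$.

*Proof.* The set $\{(u,t):t<\Phi(u)\}$ is open and convex and does not contain $(0,\Phi(0))$. By the Hahn–Banach theorem and $(L^1)^*=L^\infty$, there are $c\in\mathbb R$ and $h\in L^\infty$ such that $ct-\int hu<c\,\Phi(0)$ on this set. Taking $u=0$ shows that $c>0$. Rescale to $c=1$ and let $t\uparrow\Phi(u)$. ∎

## 3 Problem formulation

The buyer has a concave distortion $g_1$, a budget $B>0$ and a non-empty convex set $\mathcal C$ of models. The insurer prices with a concave distortion $g$, a loading $\theta\ge0$ and a baseline model $\hat F$. The marginal risk and the marginal price are
$$a_F=g_1(1-F),\qquad p=(1+\theta)\,g(1-\hat F).$$
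By (1), applied to $h$ and to $1-h$, the premium is $\pi(h)=\int hp$, and the risk of the buyer's position $X^F-I(X^F)+\pi(h)$ is
$$\Gamma(h,F)=\int(1-h)a_F+\pi(h).$$
The robust design problem is
$$\min_{h\in\mathcal H}\ R(h):=\sup_{F\in\mathcal C}\Gamma(h,F)\qquad\text{s.t.}\quad \pi(h)\le B.\tag{P}$$
We keep the standing assumption of BP.

**Assumption 3.1.** $K:=\sup_{F\in\mathcal C}\int a_F<\infty$.

We call $\mathcal C$ *compact* if every sequence in $\mathcal C$ has a subsequence converging almost everywhere to a member of $\mathcal C$. The set $\operatorname{conv}(F_1,\dots,F_m)$ considered by BP is compact, since the mixing weights converge along a subsequence.

**Proposition 3.1.** Under Assumption 3.1, problem (P) has an optimal solution. If moreover $\mathcal C$ is compact and $g_1$ is continuous, there are $F^*\in\mathcal C$ and $\eta^*\ge0$ such that every optimal $h^*$ satisfies, almost everywhere,
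$$h^*(z)=\begin{cases}0,& g_1(1-F^*(z))<(1+\theta+\eta^*)\,g(1-\hat F(z)),\\ \kappa(z),& g_1(1-F^*(z))=(1+\theta+\eta^*)\,g(1-\hat F(z)),\\ 1,& g_1(1-F^*(z))>(1+\theta+\eta^*)\,g(1-\hat F(z)),\end{cases}\tag{2}$$
for some measurable $\kappa$ with values in $[0,1]$, and $\eta^*\,(B-\pi(h^*))=0$.

*Proof.* **The contract.** For a price perturbation $u\in L^1$, put
$$\Phi(u)=\sup_{F\in\mathcal C,\ \lambda\ge0}\Big\{\int\min\big(a_F,\,(1+\lambda)p+u\big)-\lambda B\Big\}.\tag{3}$$
Let $D(F,\lambda)$ be the expression in braces at $u=0$, and let $V=\Phi(0)=\sup D$.

The integrand lies between $-|u|$ and $a_F$, so $\Phi$ is finite. The expression in braces is jointly concave in $(F,\lambda,u)$, so $\Phi$ is concave. Also $\Phi(v)-\Phi(u)\le\int(v-u)^+$, so $\Phi$ is continuous. This inequality and Lemma 2.1 give $h\in L^\infty$ with
$$-\int u^-\ \le\ \Phi(u)-V\ \le\ \int hu\qquad\text{for all }u\in L^1.\tag{4}$$
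Taking $u=\pm\mathbf 1_A$ gives $0\le\int_Ah\le|A|$ for every set $A$ of finite measure $|A|$. Hence $h\in\mathcal H$.

**Optimality.** Fix $F$ and $\lambda$, and substitute $u=\big(a_F-(1+\lambda)p\big)\mathbf 1_{[0,n]}$ in (4). For this $F$ and $\lambda$, the integrand in (3) equals $a_F$ on $[0,n]$ and is non-negative elsewhere. Therefore
$$\int_0^na_F-\lambda B\ \le\ V+\int_0^nh\,\big(a_F-(1+\lambda)p\big).$$
Rearranging and letting $n\to\infty$, we get by monotone convergence
$$\int(1-h)a_F+(1+\lambda)\pi(h)\ \le\ V+\lambda B\qquad\text{for all }F\in\mathcal C,\ \lambda\ge0.$$
Letting $\lambda\to\infty$ shows that $\pi(h)\le B$, and taking $\lambda=0$ shows that $R(h)\le V$.

Conversely, let $k$ be any feasible contract and write $\Delta=a_F-(1+\lambda)p$. The identity $(1-k)a+kb-\min(a,b)=(1-k)(a-b)^++k(a-b)^-$ gives
$$\Gamma(k,F)-D(F,\lambda)=\int\big[(1-k)\Delta^++k\Delta^-\big]+\lambda\big(B-\pi(k)\big)\ \ge\ 0.\tag{5}$$
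Thus $R(k)\ge V$. So $h$ is optimal, and the optimal value is $V$.

**Structure.** Choose $(F^{(n)},\lambda_n)$ with $D(F^{(n)},\lambda_n)\to V$. The $\lambda_n$ are bounded, because $D(F,\lambda)\le K-\lambda B$. Along a subsequence, $\lambda_n\to\lambda^*$ and $F^{(n)}\to F^*\in\mathcal C$ almost everywhere.

Let $h^*$ be optimal and apply (5) to $h^*,F^{(n)},\lambda_n$. The left side is at most $V-D(F^{(n)},\lambda_n)$, which tends to $0$. With $\Delta_*=a_{F^*}-(1+\lambda^*)p$, Fatou's lemma and the continuity of $g_1$ yield
$$\int\big[(1-h^*)\Delta_*^++h^*\Delta_*^-\big]+\lambda^*\big(B-\pi(h^*)\big)\le0 .$$
All terms are non-negative, so all vanish. This is the assertion, with $\eta^*=(1+\theta)\lambda^*$ and $\kappa=h^*$. ∎

**Remark 3.1 (the budget).** Since (2) holds for every optimal contract, BP's conclusion, namely (2) together with $\pi(h^*)=B$, follows whenever some optimal contract spends the budget.

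All optimal contracts do so if the budget is a real restriction, that is, if $R(k)<V$ for some $k\in\mathcal H$. Indeed, $\pi(k)\le R(k)<\infty$ and $R$ is convex. If $\pi(h^*)<B$, then $(1-t)h^*+tk$ would be feasible and better than $h^*$ for small $t>0$.

The equality cannot be asserted in general. We always have $\pi(h^*)\le R(h^*)\le R(0)=K$, so it fails whenever $B>K$.

**Remark 3.2 (saddle point).** If $\mathcal C=\operatorname{conv}(F_1,\dots,F_m)$, then $a_F\le\sum_ia_{F_i}\in L^1$ for all $F\in\mathcal C$. Dominated convergence in the last part of the proof gives $D(F^*,\lambda^*)=V$. By (5),
$$\Gamma(h^*,F)\le V=\Gamma(h^*,F^*)\le\Gamma(k,F^*)$$
for all $F\in\mathcal C$ and all feasible $k$. Thus $F^*$ is a worst-case model for every optimal contract.

We now turn to $\mathrm{AV@R}_\alpha$. To obtain a single layer from (2), BP use that $(1-F^*)/g(1-\hat F)$ decreases in the tail. This ratio is non-increasing when $F^*=\hat F$, since $t/g(t)$ is non-decreasing. For other models it need not be, so we make it a hypothesis.

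**Proposition 3.2.** Let $\rho^{g_1}=\mathrm{AV@R}_\alpha$ and $\hat F\in\mathcal C=\operatorname{conv}(F_1,\dots,F_m)$, where the $F_i$ are continuous, strictly increasing on $[0,\infty)$ and have finite means. Put $v_0=\min_iF_i^{-1}(\alpha)$ and suppose that
$$\frac{1-F_i}{g(1-\hat F)}\ \text{ is non-increasing on }[v_0,\infty),\qquad i=1,\dots,m.\tag{6}$$
Then there are $0\le d_1\le d_2\le\infty$, with $d_1$ finite, such that $I^*(x)=\min\big((x-d_1)^+,\,d_2-d_1\big)$ solves (P).

The proof uses the linear majorant of AV@R from Rockafellar and Uryasev (2000), followed by a comparison with a layer in the manner of Chi and Tan (2013).

*Proof.* Assumption 3.1 holds because the means are finite. Let $h$ be optimal, let $F^*$ be a worst-case model for it (Remark 3.2), and let $v\ge v_0$ solve $F^*(v)=\alpha$. For $F\in\mathcal C$, define
$$b_F=1\ \text{ on }[0,v),\qquad b_F=\frac{1-F}{1-\alpha}\ \text{ on }[v,\infty).$$
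Then $a_F\le b_F$ and $a_{F^*}=b_{F^*}$.

As $t\downarrow0$, the quotient $(a_{(1-t)F^*+tF}-a_{F^*})/t$ tends to $b_F-b_{F^*}$ at every $z\ne v$. It is dominated by $|F-F^*|/(1-\alpha)\in L^1$. Since $F^*$ maximizes $\Gamma(h,\cdot)$, it follows that $\int(1-h)(b_F-b_{F^*})\le0$, that is,
$$\int(1-h)b_F+\pi(h)\le V\qquad\text{for all }F\in\mathcal C.\tag{7}$$

Choose $d_1\in[0,v]$ and $d_2\in[v,\infty]$ with
$$\int_{d_1}^vp=\int_0^vhp,\qquad\int_v^{d_2}p=\int_v^\infty hp,\tag{8}$$
and put $k=\mathbf 1_{(d_1,d_2)}$. Then $\pi(k)=\pi(h)\le B$.

The price $p$ is positive and non-increasing. Hence $r=b_F/p$ is non-decreasing on $[0,v)$. It is non-increasing on $[v,\infty)$, since (6) passes to mixtures. Therefore, almost everywhere,
$$(k-h)\big(r-1/p(d_1)\big)\ge0\ \text{ on }[0,v),\qquad(k-h)\big(r-r(d_2)\big)\ge0\ \text{ on }[v,\infty),$$
where $r(\infty)$ denotes the limit. Multiplying by $p$, integrating and using (8), we get $\int(k-h)b_F\ge0$. By (7),
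$$\Gamma(k,F)\le\int(1-k)b_F+\pi(k)\le\int(1-h)b_F+\pi(h)\le V$$
for all $F\in\mathcal C$. So $k$ is optimal. ∎

For $g(t)=t^\beta$ and models with densities, condition (6) says that beyond $v_0$ the hazard rate of each $F_i$ is at least $\beta$ times that of $\hat F$.

## 4 Alternative models

BP extend their structure theorem to balls around the baseline in their Proposition 4.2. For $x_q>0$ and $s\in\mathbb N$, let $w(z)=1$ if $z\le x_q$ and $w(z)=s(z/x_q)^{s-1}$ otherwise. In its integral form, their contorted Wasserstein ball is
$$\mathcal P_\epsilon(\hat F)=\Big\{F:\int|F-\hat F|\,w\le\epsilon\Big\}.$$

**Proposition 4.1.** If $g_1$ is continuous and $\mathcal C=\mathcal P_\epsilon(\hat F)$ satisfies Assumption 3.1, then all conclusions of Proposition 3.1 hold.

*Proof.* The ball is convex, so only compactness needs checking. By Helly's selection theorem, any sequence in it has a subsequence converging almost everywhere to a non-decreasing, right-continuous function $G:[0,\infty)\to[0,1]$. Fatou's lemma gives $\int|G-\hat F|\,w\le\epsilon$. Since $w\ge1$, this forces $G(\infty)=1$. Hence $G\in\mathcal P_\epsilon(\hat F)$. ∎

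## 5 Numerical example

We show that condition (6) cannot simply be omitted. The insurer prices with an exponential model, while the buyer also considers a Pareto model:
$$1-\hat F(z)=e^{-2z},\qquad1-F_1(z)=(1+z)^{-2},\qquad\mathcal C=\operatorname{conv}(\hat F,F_1).$$
Take $g(t)=\sqrt t$, $\theta=1/5$ and $\rho^{g_1}=\mathrm{AV@R}_{1/2}$. Both models are continuous and strictly increasing with finite mean, and $g$ is strictly increasing and concave. All hypotheses of BP's Proposition 3.2 are therefore met.

Since $e^z\ge1+z$, we have $1-F\le1-F_1$ for all $F\in\mathcal C$. Hence $R(k)=\Gamma(k,F_1)$ for every contract $k$.

Set $\lambda=1/6$, so that $(1+\lambda)p(z)=\frac75e^{-z}$. Then $\Delta=a_{F_1}-(1+\lambda)p$ has the sign of $G-\frac75$, where
$$G(z)=e^z\min\Big(1,\frac2{(1+z)^2}\Big).$$
The function $G$ increases strictly on $[0,\sqrt2-1]$, decreases strictly on $[\sqrt2-1,1]$ and then increases strictly to infinity. Moreover,
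$$G(0)=1<\tfrac75,\qquad G(\sqrt2-1)=e^{\sqrt2-1}>\sqrt2>\tfrac75,\qquad G(1)=\tfrac e2<\tfrac75 .$$
So $\Delta$ has exactly three zeros $z_1<z_2<z_3$, and it is positive precisely on
$$E=(z_1,z_2)\cup(z_3,\infty).$$

Take $B=\pi(\mathbf 1_E)$. By (5), every feasible $k$ satisfies $R(k)\ge D(F_1,\lambda)$, with equality if and only if $k=\mathbf 1_E$ almost everywhere. The unique optimal contract thus spends the whole budget and consists of two separate layers. No single layer, capped or not, is optimal.

Numerically, $z_1\approx0.34$, $z_2\approx0.68$, $z_3\approx1.36$ and $B\approx0.55$. The second layer appears because the insurer's model makes the far tail cheap relative to the buyer's worst case.

## 6 Conclusion

For a convex set of models with uniformly bounded risk, a supergradient of the perturbed value (3) is an optimal contract. If the set is compact and the buyer's distortion is continuous, identity (5) shows that all optimal contracts obey one threshold rule. Under the average value-at-risk, the number of layers depends on how the tails of the alternative models compare with the price. One layer suffices in the setting of Proposition 3.2, while two can be necessary without condition (6).

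## Appendix

**Proof of formula (1).** For $0\le y<I(\infty)$, let $\tau(y)=\max\{x:I(x)\le y\}$. Then $I(x)>y$ if and only if $x>\tau(y)$. Consequently $P(I(X^F)>y)=1-F(\tau(y))$, and $\tau$ carries Lebesgue measure on $[0,I(\infty))$ to $h(z)\,dz$. Hence
$$\rho^g\big(I(X^F)\big)=\int_0^{I(\infty)}g\big(1-F(\tau(y))\big)\,dy=\int h\,g(1-F).\qquad∎$$

**Continuity of $g_1$ is needed for (2).** Let $\hat F$ be uniform on $[0,2]$, let $F_1$ be the point mass at $1$, and let $\mathcal C$ consist of the mixtures $F_t=tF_1+(1-t)\hat F$, $0\le t\le1$. Take $g(x)=x$, $\theta=1/2$, and $g_1(x)=(2+x)/3$ for $x>0$, with $g_1(0)=0$. Only the interval $[0,2]$ matters, and there $p(z)=\frac32(1-z/2)$.

For $t<1$, the function $a_{F_t}$ is affine in $t$. As $t\uparrow1$, it tends to $a^\circ=\mathbf 1_{[0,1)}+\frac23\mathbf 1_{[1,2)}\ge a_{F_1}$. Thus
$$R(k)=\max\big(\Gamma^\circ(k),\Gamma(k,\hat F)\big),\qquad\Gamma^\circ(k):=\int(1-k)a^\circ+\pi(k).$$
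On $[0,2]$, the unique minimizer of $\Gamma^\circ$ is the indicator $h^\circ$ of $\{a^\circ>p\}=(\frac23,1)\cup(\frac{10}9,2)$. It satisfies
$$3\big(\Gamma^\circ(h^\circ)-\Gamma(h^\circ,\hat F)\big)=\int_0^{2/3}\frac z2\,dz-\int_1^{10/9}\Big(1-\frac z2\Big)dz\ \ge\ \frac19-\frac1{18}>0 .$$
So for $B=\pi(h^\circ)$, every solution of (P) equals $h^\circ$ on $[0,2]$.

Suppose that (2) held with $F^*=F_t$ and some $\eta^*\ge0$. Then $a_{F_t}\ge p$ almost everywhere on $\{h^\circ=1\}$. Letting $z\downarrow\frac23$ gives $a_{F_t}(\frac23)\ge1$, which forces $t=1$. But $a_{F_1}=0<p$ on $(\frac{10}9,2)$, a contradiction. ∎
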